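# Recognizing Linearizable QAPs with Forbidden Assignments in Deterministic Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of the quadratic assignment problem (QAP) is *linearizable* if some linear objective takes the same value at every feasible solution. Waddell and Adams showed that the level-1 reformulation-linearization technique (RLT) detects this property when all assignments are allowed. We allow an arbitrary set of assignments to be forbidden, so that the feasible solutions are the perfect matchings of an arbitrary bipartite graph. The level-1 equations then no longer suffice. We prove that linearizability can nevertheless be decided in deterministic polynomial time. More generally, for each fixed $d$ and any two regular matroids on $n$ elements given by totally unimodular matrices, we compute in deterministic polynomial time every equation of degree at most $d$ that is valid for the common bases. We also find $O(n^d)$ common bases on which linearizability of every objective of that degree can be tested. The result covers cycle covers, unit-capacity network flows and arborescences. The exponent in the running time depends only on $d$, but it is very large.

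**Key Words:** quadratic assignment problem, linearizable, RLT, matroid intersection, derandomization

## 1 Introduction

We study the problem

$$\text{P: minimize}\Big\{f(x)=\sum_{|J|\le d}f_Jx^J : x\in\mathcal F\Big\},$$

where $J$ ranges over subsets of $\{1,\dots,n\}$, $x^J=\prod_{e\in J}x_e$, and $d\ge1$ is fixed. The feasible set is specified by two totally unimodular $r\times n$ matrices $U$ and $V$. It consists of the incidence vectors of their *common bases*, the $r$-sets $L$ for which both column submatrices $U_L$ and $V_L$ are nonsingular. We assume $\mathcal F\neq\emptyset$.

If $U$ and $V$ are the incidence matrices of the two sides of a bipartite graph, then $\mathcal F$ is its set of perfect matchings. For $d=2$ this gives the QAP with forbidden assignments, and a complete bipartite graph gives the usual QAP. An instance is *linearizable* if there exist a scalar $\kappa$ and a vector $\hat c$ with

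$$f(x)=\kappa+\hat c^Tx\qquad\forall\,x\in\mathcal F. \tag{1}$$

Such an instance can be solved by weighted matroid intersection.

Linearizability has so far been studied one feasible set at a time. For the usual QAP, Kabadi and Punnen [14] gave a polynomial recognition algorithm. Waddell and Adams [21] proved that an instance is linearizable exactly when a weakened level-1 RLT relaxation is bounded; the affine hull underlying this result was also studied in [13]. They proposed finding all valid lifted equations for related problems. Polynomial algorithms are known for paths in acyclic digraphs, first in degree two [11] and then in every fixed degree [4]. For simple paths in general digraphs, recognition is coNP-complete [3]. Sufficient conditions are known for cycle covers [7], and characterizations are known for spanning trees on particular classes of graphs [6, 20]. Hu and Sotirov [11] showed that a spanning set of the linearizable objectives yields the strongest linearization-based bound, and noted that it is unclear in general how to find one.

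The primary contribution of this paper is that, *for fixed $d$, all equations of degree at most $d$ that are valid on $\mathcal F$ can be computed in deterministic polynomial time*. Linearizability of Problem P can therefore be decided within the same bound. No connectivity or density assumption is made on the underlying graph or matroids. To our knowledge, no deterministic polynomial algorithm was known even for $d=2$ and general bipartite graphs. The criterion of [21] does not extend to that case: the Appendix gives a linearizable instance with six facilities on which level-1 RLT is not exact.

Our approach starts from the determinant of Edmonds [9]. A polynomial $f$ vanishes on $\mathcal F$ exactly when an associated linear combination of $O(n^d)$ symbolic determinants is zero. This can be checked at a random point, as in [15], so the difficulty is to remove the randomness. A deterministic test for the equality of two determinants with rank-one coefficient matrices is given in [5], but here the number of summands is unbounded. We construct one point at which no nonzero combination of this kind vanishes to more than constant order.

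Several ingredients come from earlier work. Seeking such a point is the rank concentration strategy of [1, 10]. Reducing it to the exclusion of a single product of variables follows Shpilka and Volkovich [19]; see also [12]. Making many minors nonzero at once is a form of simultaneous matrix completion [16], and our use of the degrees of minors comes from valuated matroids [8]. The new steps are Lemma 3.2 and Theorem 4.2, which together exclude the product.

Section 2 gives the determinantal form and a roadmap. Section 3 constructs the point. Section 4 characterizes the valid equations and derives the algorithm. Section 5 lists open questions. Throughout, "polynomial time" refers to fixed $d$, and all fields have characteristic zero.

## 2 Determinantal Form and Roadmap

### 2.1 Determinantal Form

Let $Z=\operatorname{diag}(z_1,\dots,z_n)$, and define

$$D(z)=\det(UZV^T),\qquad G(z)=V^T(UZV^T)^{-1}U .$$

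The Cauchy–Binet formula gives $D=\sum_{x\in\mathcal F}\varepsilon_xz^x$ with $\varepsilon_x=\pm1$. For index sets $A,B$ of equal size, let $G_{AB}$ be the submatrix with rows $A$ and columns $B$. Comparing the coefficients of $t^{|A|}$ in $\det(UZV^T+tU_BV_A^T)=D\det(I+tG_{AB})$ gives

$$\Delta_{AB}:=D\det G_{AB}=\sum_{|L|=r-|A|}\det[V_L\ V_A]\,\det[U_L\ U_B]\,z^L. \tag{2}$$

Thus $\Delta_{AB}$ is multilinear, with coefficients in $\{0,\pm1\}$. Up to sign, it is the determinant of $UZV^T$ bordered by $U_B$ and $V_A^T$, so it can be evaluated at any point. When it is nonzero, its monomials are the common bases of two contracted matroids.

Suppose that $D(z)\ne0$ and that $y$ is supported on a set $S$. Put $K=G(z)_{SS}$ and $Y=\operatorname{diag}(y_e:e\in S)$. The standard update formulas give

$$D(z+y)=D(z)\det(I+YK),\qquad G(z+y)_{SS}=K(y):=(I+KY)^{-1}K. \tag{3}$$

To an objective $f$ we attach the multilinear polynomial

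$$\varphi_f(z)=\sum_{x\in\mathcal F}\varepsilon_xf(x)z^x=\sum_{|J|\le d}f_J\,z^J\partial_JD(z),$$

where $\partial_J$ differentiates once in each variable of $J$. Then $f$ vanishes on $\mathcal F$ if and only if $\varphi_f$ is the zero polynomial.

**Definition 2.1.** *Let $H$ be a square matrix over a field and let $Y$ be a diagonal matrix of indeterminates. The space $\mathcal J(H)$ is spanned, over that field, by the partial derivatives of $\det(I+YH)$ of orders $0,\dots,d$ with respect to the entries of $H$. Its elements are multilinear polynomials in $y$.*

**Lemma 2.2.** *In the setting of (3), the polynomial $y\mapsto\varphi_f(z+y)$ belongs to $\mathcal J(K)$.*

*Proof.* Let $t\circ z$ denote the coordinatewise product. Then $z^J\partial_JD(z)$ is the derivative of $D(t\circ z)$ in the variables $t_e$, $e\in J$, evaluated at $t=\mathbf 1$. By (3),

$$D(t\circ(z+y))=D(t\circ z)\det(I+YH(t)),\qquad H(t)=\operatorname{diag}(t_e:e\in S)\,G(t\circ z)_{SS}.$$

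The matrix $H(t)$ is rational in $t$ and equals $K$ at $t=\mathbf 1$. Since $|J|\le d$, the chain rule gives the result. □

### 2.2 Roadmap

Fix an integer $\tau$ with $2^\tau>(\tau^2+1)^d$, and set

$$\delta=4\tau^2+5,\qquad k=3^\delta,\qquad m=2k(\tau^2+1)+1 .$$

Two further constants, $\nu$ and $s$, will be supplied by Lemma 3.2 and Theorem 4.2. All of these depend only on $d$.

**Definition 2.3.** *A square matrix $K$ is* typical *if it has the following two properties.*

- **(T1)** *If $A,B$ are disjoint, $|A|=|B|\le k$, and $\det K_{AB}=0$, then $\det K(y)_{AB}$ vanishes identically in $y$.*
- **(T2)** *Suppose that $A,B,C$ are disjoint, $|A|=|B|=k$, $|C|=\nu$, and all $k\times k$ minors of $K_{AC}$ and $K_{CB}$ are nonzero. Then the matrix $(K_{ag}K_{gb})$, with rows $(a,b)\in A\times B$ and columns $g\in C$, has rank at least $m$.*

Section 3 computes a point $z^*$ at which every principal submatrix of $G$ is typical, and remains so if coordinates of $z^*$ are replaced by indeterminates. Section 4.1 shows that $y_1\cdots y_s\notin\mathcal J(K)$ for every typical $K$ of order $s$. Section 4.2 deduces from Lemma 2.2 that a nonzero $\varphi_f$ has a nonzero derivative of order less than $s$ at $z^*$.

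We repeatedly use Ramsey's theorem: if the subsets of bounded size of a sufficiently large set receive boundedly many colors, then there is a subset of any prescribed size on which the color depends only on cardinality.

## 3 Identification of the Evaluation Point

### 3.1 Test Polynomials

Order $\mathbb Z^n$ lexicographically. For a nonzero polynomial $\Theta$ in $z$, let $\deg\Theta\in\mathbb Z^n$ be the exponent vector of its leading monomial.

Let $\mathcal D$ consist of the nonzero polynomials $\Delta_{AB}$ with $A,B$ disjoint and $|A|=|B|\le k$. It includes $D$. A *test polynomial* is one of the following:

- a member of $\mathcal D$;
- the determinant of an $m\times m$ matrix whose entries are products of two members of $\mathcal D$, provided that one of the $m!$ terms in its expansion has larger degree than all the others.

There are polynomially many test polynomials. Each has leading coefficient $\pm1$ and degree at most $2m$ in each variable.

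**Lemma 3.1.** *A point $z^*$ with positive integer coordinates, at which no test polynomial vanishes, can be computed in deterministic polynomial time.*

*Proof.* By (2), weighted matroid intersection [18] with weights $2^{n-e}$ decides whether $\Delta_{AB}$ is zero and otherwise finds its degree. We can therefore list the test polynomials and their degrees.

For a polynomial $\Theta$ of degree $a$, let $\Theta^{(i)}(z_{i+1},\dots,z_n)$ be the coefficient of $z_1^{a_1}\cdots z_i^{a_i}$. For a test polynomial, $\Theta^{(n)}=\pm1$ and $\Theta^{(0)}=\Theta$. As a polynomial in $z_i$, $\Theta^{(i-1)}$ has degree $a_i\le2m$ and leading coefficient $\Theta^{(i)}$.

Choose $z_n^*,\dots,z_1^*$ in this order. Suppose that every $\Theta^{(i)}$ is nonzero at the values already chosen. Each test polynomial then excludes at most $2m$ values of $z_i^*$, so a polynomially bounded search finds a value that keeps every $\Theta^{(i-1)}$ nonzero.

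It remains to evaluate $\Theta^{(i)}$. For $\Theta=\Delta_{AB}$, it is $\pm\Delta_{A\cup J,B\cup J}$ at $z_1=\dots=z_i=0$, where $J$ is the part of the leading monomial in $\{1,\dots,i\}$. For a determinant, retain the terms of the expansion whose degree begins with $(a_1,\dots,a_i)$, and replace each factor $\Delta$ in them by $\Delta^{(i)}$. The other terms contribute nothing to this coefficient. □

### 3.2 A Lower Bound on Rank

We need the following theorem of Ruzsa [17]. If $\mathcal A,\mathcal B\subset\mathbb R^\delta$ are finite, $|\mathcal A|\ge|\mathcal B|$, and $\mathcal A+\mathcal B$ lies in no hyperplane, then

$$|\mathcal A+\mathcal B|\ge|\mathcal A|+\delta|\mathcal B|-\delta(\delta+1)/2 .$$

It implies that

$$|\mathcal A+\mathcal B|\ge m\quad\text{whenever }\mathcal A,\mathcal B\subseteq\{0,\pm1\}^n\text{ and }|\mathcal A|=|\mathcal B|=k. \tag{4}$$

Indeed, an affine space of dimension $j$ contains at most $3^j$ points of $\{0,\pm1\}^n$, so $\mathcal A$ has affine dimension at least $\delta$. After a generic projection to $\mathbb R^\delta$, Ruzsa's bound is at least $\delta k/2\ge m$.

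**Lemma 3.2.** *There is a constant $\nu$ with the following property. Let $A,B,C$ be disjoint, with $|A|=|B|=k$ and $|C|=\nu$. Suppose that $\Delta_{AC'}$ and $\Delta_{C'B}$ are nonzero for every $k$-subset $C'$ of $C$. Then there is a test polynomial $\Theta$ such that the matrix $(G_{ag}G_{gb})$, with rows $(a,b)\in A\times B$ and columns $g\in C$, has rank at least $m$ wherever $D\Theta\neq0$.*

*Proof.* The proof has three parts.

1. Let $X\subset C$ have $k-2$ elements. Let $g_1<g_2<g_3<g_4$ be elements of $C\setminus X$ with no element of $X$ between them, and put $\omega_{ij}=\deg\Delta_{A,X\cup\{g_i,g_j\}}$. The three-term Plücker relation is a vanishing signed sum of three products, whose degrees are
$$\omega_{12}+\omega_{34},\qquad\omega_{13}+\omega_{24},\qquad\omega_{14}+\omega_{23}.$$
The leading coefficients are $\pm1$, and three such numbers cannot sum to zero. Hence two of these degrees are equal and the third is smaller. By Ramsey's theorem, we pass to a large subset of $C$ in which the position of the smaller degree depends only on how many elements of $X$ precede $g_1$.

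   The smaller degree is then the first one. To see this, take five elements $g_1<\dots<g_5$ with no element of $X$ between them. If the second degree were always the smaller, subtracting the equalities for the quadruples $1234$ and $1235$ would give $\omega_{14}+\omega_{35}=\omega_{15}+\omega_{34}$. This contradicts the strict inequality for $1345$. If the third were always the smaller, the same subtraction would give $\omega_{25}+\omega_{34}=\omega_{24}+\omega_{35}$, contradicting the strict inequality for $2345$. Therefore
$$\omega_{13}+\omega_{24}>\omega_{12}+\omega_{34}. \tag{5}$$
Passing to a further subset, we obtain the same inequality for the polynomials $\Delta_{C'B}$.

2. Let $h_1<\dots<h_{k-1}$ be the first $k-1$ elements of this subset, and let $h'_1<\dots<h'_{k-1}$ be the last $k-1$. Call the remaining elements *middle* elements. For $0\le i\le k-1$ and a middle element $g$, put
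$$H_i=\{h_1,\dots,h_i,h'_{i+1},\dots,h'_{k-1}\},\qquad P_i(g)=\Delta_{A,H_i\cup\{g\}},\qquad Q_i(g)=\Delta_{H_i\cup\{g\},B}.$$
For middle elements $g<g'$, define
$$\alpha_i=\deg P_i(g')-\deg P_i(g),\qquad\beta_i=\deg Q_i(g')-\deg Q_i(g).$$
These vectors lie in $\{0,\pm1\}^n$. Apply (5) to $X=H_i\cap H_{i-1}$ and the quadruple $h_i<g<g'<h_i'$. It gives $\alpha_i>\alpha_{i-1}$, and likewise $\beta_i>\beta_{i-1}$. By (4), the sums $\alpha_i+\beta_j$ take at least $m$ distinct values.

3. By Ramsey's theorem again, there are middle elements $g_1<\dots<g_m$ such that the ordering of these sums, including ties, is the same for every pair of them. Choose $(i_1,j_1),\dots,(i_m,j_m)$ along which the sum strictly increases, and set
$$M_{\ell t}=P_{i_\ell}(g_t)\,Q_{j_\ell}(g_t).$$
For $\ell<\ell'$ and $t<t'$ we have $\deg M_{\ell t}+\deg M_{\ell't'}>\deg M_{\ell t'}+\deg M_{\ell't}$. Removing an inversion from a permutation thus increases the degree of its term in $\det M$. The diagonal term is therefore the unique term of largest degree, and $\Theta=\det M$ is a test polynomial.

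   Finally, $P_i(g)/D$ is a linear form in the entries $G_{ag}$, $a\in A$, with coefficients independent of $g$. The same holds for $Q_j(g)/D$ and the entries $G_{gb}$. Each row of $M/D^2$ is consequently a combination of the rows of $(G_{ag}G_{gb})$, restricted to the columns $g_1,\dots,g_m$. This proves the rank bound.

The size $\nu$ needed for these applications of Ramsey's theorem depends only on $k$ and $m$. □

### 3.3 Typical Submatrices

**Theorem 3.3.** *Let $\zeta$ be obtained from $z^*$ by replacing any set of coordinates with distinct indeterminates. Then $D(\zeta)\ne0$, and every principal submatrix $K$ of $G(\zeta)$ is typical.*

*Proof.* No test polynomial vanishes at $\zeta$, because $\zeta$ specializes to $z^*$. If $\det K_{AB}=0$ as in (T1), then $\Delta_{AB}\notin\mathcal D$. Hence $\Delta_{AB}$ is the zero polynomial, and (3) gives (T1). Property (T2) follows from Lemma 3.2. □

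## 4 Necessary and Sufficient Condition for Linearizability

### 4.1 Excluding a Product of Variables

Let $K$ be a matrix over a field $\Bbbk$, with rows and columns indexed by an ordered set $S$. Let $\Lambda=\operatorname{diag}(\lambda_e:e\in S)$ be a matrix of indeterminates, and put

$$\mathbb L=\Bbbk(\lambda),\qquad\Gamma=(K+\Lambda)^{-1}.$$

In this subsection $\partial_g$ denotes $\partial/\partial\lambda_g$, so that

$$\partial_g\Gamma_{ab}=-\Gamma_{ag}\Gamma_{gb}. \tag{6}$$

We use the Jacobian criterion: the transcendence degree over $\Bbbk$ of a family of elements of $\mathbb L$ equals the rank of their gradients.

The first lemma shows that a product in $\mathcal J(K)$ forces algebraic relations involving diagonal entries of $\Gamma$.

**Lemma 4.1.** *Suppose that $\prod_{e\in S}y_e\in\mathcal J(K)$. For every $T\subseteq S$ of size $\tau$, there are an element $e\in T$ and coefficients $c_{ab}\in\Bbbk(\Gamma_{TT})$, for $a,b\in T$, such that $c_{ee}=1$ and*

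$$\sum_{a,b\in T}c_{ab}\Gamma_{ag}\Gamma_{gb}=0\quad\forall\,g\in S,\qquad\sum_{a\in T}c_{ae}\Gamma_{ae}=\sum_{b\in T}c_{eb}\Gamma_{eb}=0. \tag{7}$$

*Proof.* Call a $\tau\times\tau$ matrix $H$ *degenerate* if $1\in\mathcal J(H)$. We begin with three observations.

(a) Degeneracy is a rank condition on integer polynomials in the entries of $H$. It therefore depends only on which integer polynomials vanish at $H$.

(b) Degeneracy is preserved by $H\mapsto PHQ$ for invertible diagonal $P,Q$, since this only rescales the variables $y$.

(c) If $\Omega=\operatorname{diag}(\omega_e)$ consists of new indeterminates, then $H+\Omega$ is not degenerate. To prove this, put $y'_e=y_e/(1+\omega_ey_e)$. Then
$$\det(I+Y(H+\Omega))=\prod_e(1+\omega_ey_e)\,\det(I+Y'H),\qquad(1+\omega_ey_e)^{-1}=1-\omega_ey_e'.$$
If $H+\Omega$ were degenerate, $\prod_e(1-\omega_ey_e)$ would lie in the span of $\mathcal J(H)$ over the field extended by $\omega$. Comparing coefficients in $\omega$ would put all $2^\tau$ multilinear monomials in $\mathcal J(H)$. But $\dim\mathcal J(H)\le(\tau^2+1)^d<2^\tau$.

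Now let $H=\Gamma_{TT}$. Divide the hypothesis by $\prod y_e$ and put $\lambda_e=1/y_e$. This expresses $1$ as a linear combination of derivatives of $\det(K+\Lambda)$, of order at most $d$, with respect to $K$. Replace $\Lambda$ by $\Lambda+Y$, where $Y$ is a new diagonal matrix of indeterminates supported on $T$. Since
$$\det(K+\Lambda+Y)=\det(K+\Lambda)\det(I+YH),$$
the chain rule shows that $H$ is degenerate over $\mathbb L$.

Let $E_a$ be the diagonal matrix unit at $a$. Let $\mathcal W$ be the $\mathbb L$-span of the matrices $\partial_gH$ for $g\in S$, together with $E_aH$ and $HE_a$ for $a\in T$. We claim that $E_e\notin\mathcal W$ for some $e\in T$.

Suppose otherwise. Put $\tilde H=PHQ$, where $P,Q$ are diagonal matrices of new indeterminates. Let $F$ be a polynomial over $\Bbbk$ with $F(\tilde H)=0$. Differentiating this identity in $\lambda$, $P$ and $Q$ shows that the differential of $F$ at $\tilde H$ annihilates $P\mathcal WQ$, and hence every $E_e$. Thus the polynomials vanishing at $\tilde H$ are closed under differentiation in the diagonal entries. Taylor's formula then gives $F(\tilde H+\Omega)=0$. Conversely, every polynomial vanishing at $\tilde H+\Omega$ vanishes at $\tilde H$. By (a) and (b), $\tilde H+\Omega$ is degenerate, contradicting (c).

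There is consequently a linear functional $(c_{ab})$ over $\mathbb L$ that annihilates $\mathcal W$ and has $c_{ee}=1$. By (6), it satisfies (7).

It remains to choose the coefficients in $\Bbbk(H)$. Select a transcendence basis among the entries of $H$. Its gradients are linearly independent. Differentiating minimal polynomials expresses the gradient of every other entry as a $\Bbbk(H)$-combination of them. The solution space of the first family of equations in (7) therefore has a basis over $\Bbbk(H)$. The remaining conditions are linear over that field, so the system has a solution there. □

**Theorem 4.2.** *There is a constant $s$ such that $\prod_{e\in S}y_e\notin\mathcal J(K)$ whenever $K$ is typical and $|S|=s$.*

*Proof.* Suppose that $K$ is typical, that the product belongs to $\mathcal J(K)$, and that $s=|S|$ is sufficiently large in terms of $d$.

With $y_e=1/\lambda_e$ we have $\Gamma=Y-YK(y)Y$, so that

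$$\Gamma_{ab}=-y_ay_bK(y)_{ab}\qquad(a\ne b). \tag{8}$$

For disjoint $A,B$ with $|A|=|B|\le k$, we claim that

$$\det\Gamma_{AB}\ne0\ \Longrightarrow\ \det K_{AB}\neq0\ \Longrightarrow\ \det\Gamma_{A\cup\{e\},B\cup\{e\}}\ne0\quad\forall\,e\notin A\cup B. \tag{9}$$

The first implication follows from (T1) and (8). For the second, Jacobi's identity writes the last determinant as a minor of $K+\Lambda$ divided by $\pm\det(K+\Lambda)$. In that minor, the product of all $\lambda_g$ with $g\notin A\cup B\cup\{e\}$ has coefficient $\pm\det K_{AB}$.

The rest of the proof consists of five steps.

**Step 1: a family of relations.** Apply Lemma 4.1 to every $\tau$-subset of $S$. By averaging, there are a set $R$ of size $\tau-1$ and a set $\mathcal I\subseteq S\setminus R$ of size at least $(s-\tau+1)/\tau$ such that (7) holds with $T=R\cup\{e\}$ and distinguished element $e$, for each $e\in\mathcal I$.

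Regard $p_a(g)=\Gamma_{ag}$ and $q_a(g)=\Gamma_{ga}$ as functions of $g\in S$. Using the coefficients belonging to $e$, define

$$u_e=-\sum_{a\in R}c_{ae}p_a,\qquad v_e=-\sum_{b\in R}c_{eb}q_b,\qquad w_e=u_ev_e-\sum_{a,b\in R}c_{ab}p_aq_b.$$

Then (7) gives

$$(p_e-u_e)(q_e-v_e)=w_e,\qquad u_e(e)=v_e(e)=\Gamma_{ee},\qquad w_e(e)=0. \tag{10}$$

Let $\mathbb F_e$ be the field generated over $\Bbbk$ by the entries $\Gamma_{ab}$ with $a,b\in R\cup\{e\}$. For $e,g\in\mathcal I$, the values $u_e(g),v_e(g),w_e(g)$ lie in the compositum $\mathbb F_e\mathbb F_g$.

**Step 2: a uniform subset.** Write $A<B$ if every element of $A$ precedes every element of $B$. By Ramsey's theorem, we shrink $\mathcal I$ so that the answer to each question below is independent of the elements chosen in $\mathcal I$.

- For each $j\le k$ and sets $A<B$ of size $j$: is $\det\Gamma_{AB}$ zero, and is $\det\Gamma_{BA}$ zero?
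- For $e<g$: is $p_e(g)=u_e(g)$, and is $q_e(g)=v_e(g)$?
- For $e<g<h$: which of $\Gamma_{eg},\Gamma_{eh},\Gamma_{gh}$ are algebraic over the field generated by the other two and $\mathbb F_e\mathbb F_g\mathbb F_h$?

Let $\mathcal I^\circ$ be $\mathcal I$ without its first $k$ and last $k$ elements. We take $s$ large enough that $|\mathcal I^\circ|>(\tau+k)^2+\nu$.

Let $\rho^+$ be the largest $j\le k$ for which the minors $\det\Gamma_{AB}$ with $A<B$ are nonzero, allowing $j=0$. Define $\rho^-$ in the same way from the minors $\det\Gamma_{BA}$.

**Step 3: consequences of low rank.** Suppose that $\rho^+<k$. Let $A_0$ and $B_0$ be the first and last $\rho^+$ elements of $\mathcal I$. For $e\in\mathcal I^\circ$, put
$$u'_e(g)=\Gamma_{eB_0}(\Gamma_{A_0B_0})^{-1}\Gamma_{A_0g}.$$
This function is a combination of the $p_a$ with $a\in A_0$. The difference $p_e(g)-u_e'(g)$ equals $\pm\det\Gamma_{A_0\cup\{e\},B_0\cup\{g\}}/\det\Gamma_{A_0B_0}$. The definition of $\rho^+$ and (9) therefore give

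$$u'_e(g)=p_e(g)\quad(e<g\text{ in }\mathcal I^\circ),\qquad u'_e(e)\ne\Gamma_{ee}. \tag{11}$$

If $\rho^-<k$, the transposed argument gives functions $v'_e$, all in the span of fewer than $k$ fixed functions $q_a$, with

$$v'_e(g)=q_e(g)\quad(e<g\text{ in }\mathcal I^\circ),\qquad v'_e(e)\ne\Gamma_{ee}. \tag{12}$$

Call a family of functions $(\theta_e)_{e\in\mathcal I^\circ}$ *triangular* if $\theta_e(e)\ne0$ and $\theta_e(g)=0$ for all $e<g$ in $\mathcal I^\circ$. Such a family is linearly independent over $\mathbb L$. It cannot lie in a space of dimension at most $(\tau+k)^2$.

Suppose that $p_e(g)=u_e(g)$ for all $e<g$ in $\mathcal I$. Then every block $\Gamma_{AB}$ with $A<B$ has rank at most $|R|<k$, so $\rho^+<k$. By (10) and (11), the functions $u'_e-u_e$ are triangular. They lie in a space of dimension at most $\tau+k$, which is impossible. In the same way, $q_e(g)=v_e(g)$ cannot hold for all $e<g$. Step 2 and (10) now give, with no assumption on $\rho^\pm$,

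$$w_e(g)\ne0,\qquad\Gamma_{ge}=v_e(g)+\frac{w_e(g)}{\Gamma_{eg}-u_e(g)}\qquad(e<g\text{ in }\mathcal I). \tag{13}$$

**Step 4: few independent entries.** Let $e<g<h$ lie in $\mathcal I$, and put $\mathbb E=\mathbb F_e\mathbb F_g\mathbb F_h$. We claim that

$$t_1=\Gamma_{eg}-u_e(g),\qquad t_2=\Gamma_{gh}-u_g(h),\qquad t_3=\Gamma_{eh}-u_e(h)$$

are algebraically dependent over $\mathbb E$.

Suppose that they are independent. By (13), $\Gamma_{gh}$ and $\Gamma_{hg}$ lie in $\mathbb E[t_2^{\pm1}]$, while $\Gamma_{eh}$ and $\Gamma_{he}$ lie in $\mathbb E[t_3^{\pm1}]$. By (6) and the chain rule, $\partial_h$ maps $\mathbb F_e\mathbb F_g$ into the vector space
$$\mathcal S=\mathbb E[t_2^{\pm1}]+\mathbb E[t_3^{\pm1}].$$
Applying $\partial_h$ to $t_1(\Gamma_{ge}-v_e(g))=w_e(g)$ gives

$$-\big(\Gamma_{eh}\Gamma_{hg}+\partial_hu_e(g)\big)\frac{w_e(g)}{t_1}-t_1\big(\Gamma_{gh}\Gamma_{he}+\partial_hv_e(g)\big)=\partial_hw_e(g).$$

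The two expressions in parentheses and the right side belong to $\mathbb E(t_2,t_3)$. The coefficient of $t_1^{-1}$ must therefore vanish. Since $w_e(g)\neq0$, it follows that $\Gamma_{eh}\Gamma_{hg}\in\mathcal S$. However,
$$\Gamma_{eh}\Gamma_{hg}=\big(t_3+u_e(h)\big)\big(v_g(h)+w_g(h)/t_2\big)$$
contains the monomial $t_3/t_2$ with nonzero coefficient. This contradiction proves the claim.

By Step 2, one fixed position among $\Gamma_{eg},\Gamma_{eh},\Gamma_{gh}$ is always algebraic over the other two and $\mathbb E$. Let $J\subseteq\mathcal I$. The entries of $\Gamma_{JJ}$ above the diagonal are then algebraic over the fields $\mathbb F_e$, $e\in J$, together with at most $|J|$ of those entries:

- if the position is $\Gamma_{eg}$, use the last column;
- if it is $\Gamma_{gh}$, use the first row;
- if it is $\Gamma_{eh}$, use the entries indexed by consecutive elements of $J$, and induct on the distance between the indices.

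The diagonal entries lie in the fields $\mathbb F_e$, and (13) determines the entries below the diagonal. Each $\mathbb F_e$ has $\tau^2$ generators. Hence

$$\operatorname{trdeg}_{\Bbbk}\Bbbk(\Gamma_{JJ})\le(\tau^2+1)|J|\qquad\forall\,J\subseteq\mathcal I. \tag{14}$$

**Step 5: the contradiction.** Suppose that $\rho^+=k$. Choose $A<C<B$ in $\mathcal I$ with $|A|=|B|=k$ and $|C|=\nu$. All maximal minors of $\Gamma_{AC}$ and $\Gamma_{CB}$ are nonzero, and by (9) the same holds for $K$. By (T2), the matrix $(K_{ag}K_{gb})$ has rank at least $m$.

Since $K(0)=K$, equation (8) shows that $(\Gamma_{ag}\Gamma_{gb})$ also has rank at least $m$. By (6), this matrix is, up to sign, part of the Jacobian of the entries of $\Gamma_{AB}$. Its rank is at most $2k(\tau^2+1)=m-1$ by (14). Thus $\rho^+<k$. Choosing $B<C<A$ instead proves that $\rho^-<k$.

Both (11) and (12) are now available. Define
$$\theta_e=(u'_e-u_e)(v'_e-v_e)-w_e\qquad(e\in\mathcal I^\circ).$$
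By (10), (11) and (12), we have $\theta_e(g)=0$ for $e<g$ in $\mathcal I^\circ$, and
$$\theta_e(e)=(u'_e(e)-\Gamma_{ee})(v'_e(e)-\Gamma_{ee})\ne0 .$$
This triangular family lies in the span of at most $(\tau+k)^2$ fixed products $p_aq_b$, which is impossible. □

### 4.2 Characterizing All Valid Equations

For each set $J$, define the rational number

$$\mu_J=(z^*)^J\det G(z^*)_{JJ}=\frac1{D(z^*)}\sum_{x\in\mathcal F}\varepsilon_x(z^*)^x\,x^J .$$

The second expression follows from (2), since $\partial_JD=\Delta_{JJ}$. These numbers are the moments of a signed measure on $\mathcal F$, and each can be computed in polynomial time.

**Theorem 4.3.** *A real polynomial $f=\sum_{|J|\le d}f_Jx^J$ vanishes on $\mathcal F$ if and only if*

$$\sum_{|J|\le d}f_J\,\mu_{J\cup L}=0\qquad\forall\,L\subseteq\{1,\dots,n\},\ |L|<s. \tag{15}$$

*Proof.* The left side of (15) equals $(z^*)^L\partial_L\varphi_f(z^*)/D(z^*)$, so the condition is necessary.

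Suppose that (15) holds and that $\varphi_f\ne0$. Let $\zeta^i$ be obtained from $z^*$ by replacing its first $i$ coordinates with indeterminates. Let $o_i$ be the least order of a derivative of $\varphi_f$ that is nonzero at $\zeta^i$. Then $o_0\ge s$ and $o_n=0$. Multilinearity gives

$$\partial_L\varphi_f(\zeta^{i+1})=\partial_L\varphi_f(\zeta^i)+(\zeta^{i+1}_{i+1}-z^*_{i+1})\,\partial_{i+1}\partial_L\varphi_f(\zeta^i),$$

so $o_{i+1}\ge o_i-1$. Hence $o_i=s$ for some $i$.

Choose a set $S$ of size $s$ with $\partial_S\varphi_f(\zeta^i)\ne0$. For $y$ supported on $S$, all lower-order terms vanish, so $\varphi_f(\zeta^i+y)$ is a nonzero multiple of $\prod_{e\in S}y_e$. By Lemma 2.2, this product belongs to $\mathcal J(K)$ for $K=G(\zeta^i)_{SS}$. Theorem 3.3 says that $K$ is typical, contradicting Theorem 4.2. □

### 4.3 The Necessary and Sufficient Condition for Linearizability

By Theorem 4.3, an instance is linearizable exactly when some $\kappa$ and $\hat c$ make $f-\kappa-\hat c^Tx$ satisfy (15). This is a linear system of polynomial size. It leads to our main result.

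**Theorem 4.4.** *Fix $d\ge1$. Given totally unimodular matrices $U,V$ with a common base, the following can be computed in deterministic polynomial time:*

1. *a basis of the space of multilinear polynomials of degree at most $d$ that vanish on $\mathcal F$;*
2. *a set $\mathcal F_d\subseteq\mathcal F$ of at most $\sum_{j\le d}\binom nj$ points, such that every polynomial of degree at most $d$ vanishing on $\mathcal F_d$ vanishes on $\mathcal F$;*
3. *for any rational objective of degree at most $d$, either a linearization as in (1), or at most $n+2$ feasible points on which (1) has no solution.*

*Proof.* Lemma 3.1 computes $z^*$, and Gaussian elimination on (15) gives the first item.

For the second, start with the empty set. Suppose that some multilinear $f$ of degree at most $d$ vanishes on the current set but not on $\mathcal F$. Such an $f$ can be found by linear algebra, using the first item. We find a feasible point at which $f\ne0$ by fixing the coordinates one at a time.

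Setting $x_e=0$ deletes column $e$. Setting $x_e=1$ contracts it, by a pivot in each matrix. Both operations preserve total unimodularity. Matroid intersection tests whether a restricted instance is feasible, and the first item tests whether $f$ is still nonzero somewhere on it. Add the resulting point to the set. Each addition lowers by one the dimension of the space of multilinear polynomials of degree at most $d$ vanishing on the set. This proves the size bound.

For the third item, impose (1) only at the points of $\mathcal F_d$. Any solution is valid on all of $\mathcal F$. If there is no solution, then at most $n+2$ of these equations in $n+1$ unknowns are already inconsistent. □

**Corollary 4.5.** *The conclusions of Theorem 4.4 hold for each of the following feasible sets, when it is nonempty:*

1. *the perfect matchings of a bipartite graph, and hence the QAP with forbidden assignments and the cycle covers of a digraph;*
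2. *the $0$–$1$ flows of a digraph with prescribed integer node balances;*
3. *the spanning trees of a graph, and the spanning arborescences of a digraph with a prescribed root.*

*Proof.* The first and third families are common bases of graphic matroids and partition matroids with unit capacities. These have standard totally unimodular representations.

For the second, subdivide any loops, and let $b_v$ be the required inflow minus outflow at node $v$. Assign each arc to its head if it carries flow, and to its tail otherwise. The balance condition says that $v$ receives exactly $b_v+\deg^+(v)$ arcs. Form a bipartite graph with the arcs on one side and that many copies of each node on the other. Join each arc to the copies of its two ends.

The flows are the images of the perfect matchings of this graph under a linear map, and composition with this map does not increase degree. The image of $\mathcal F_d$ therefore has the vanishing property in item 2 of Theorem 4.4. Discarding linearly redundant points gives the size bound, and items 1 and 3 follow by linear algebra. □

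We can now recover a boundedness criterion of the kind proved in [21]. Let $d=2$ and introduce a variable $y_{eg}$ for each product $x_ex_g$. Let Problem L minimize the resulting linear objective subject to $0\le x\le1$ and the equations from item 1 of Theorem 4.4. No sign restriction is placed on $y$.

**Corollary 4.6.** *Problem L has $O(n^2)$ variables and constraints and can be constructed in deterministic polynomial time. It is bounded if and only if the instance is linearizable.*

*Proof.* The equations define the affine hull of the lifted feasible points. If (1) holds, the objective equals $\kappa+\hat c^Tx$ on that hull, so Problem L is bounded. Conversely, if Problem L is bounded, its objective is constant along every direction of the hull that leaves $x$ fixed. It is then an affine function of $x$ on the hull, which gives (1). □

We close this section with two remarks. First, item 1 of Theorem 4.4 yields a spanning set of the linearizable quadratic objectives. The strongest linearization-based bound of [11] is therefore computable in deterministic polynomial time for the matching, cycle cover and flow problems of Corollary 4.5.

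Second, the theorem also solves some instances that need not be linearizable. Fix a positive integer $\ell$. If $f$ takes exactly the values $a_1,\dots,a_j$ on $\mathcal F_{d\ell}$, with $j\le\ell$, then $\prod_i(f-a_i)$ vanishes on $\mathcal F$. Instances with at most $\ell$ distinct objective values can thus be recognized and solved in deterministic polynomial time.

## 5 Conclusions and Future Research

For every fixed degree, the valid equations and linearizable objectives of a regular matroid intersection problem can be computed in deterministic polynomial time. In particular, forbidding assignments in the QAP preserves polynomial recognition of linearizability, although it destroys the level-1 RLT characterization.

The constants $\nu$ and $s$ come from Ramsey's theorem, so the algorithm is of theoretical interest only. Finding a small exponent for $d=2$ is a natural next problem. Our proof uses total unimodularity to obtain (5), and it does not cover arbitrary linear matroids or nonbipartite matchings. We also do not know whether some fixed RLT level generates all valid quadratic equations for every bipartite graph.

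## 6 Appendix

**Level-1 RLT is not exact on all linearizable instances.** Index facilities and sites by $\mathbb Z_6$, and allow the assignment $(i,j)$ exactly when $j-i\in\{0,1,3\}$. There are 18 allowed assignments and 17 feasible permutations:

- the identity and the shift $i\mapsto i+1$;
- the seven nonempty products of the transpositions $(i,i+3)$;
- the six 4-cycles $(i,i+1,i+2,i+3)$;
- the two 6-cycles that alternate steps of sizes 1 and 3.

Inspection of this list shows that any two allowed assignments with different facilities and different sites occur together in a feasible permutation.

Write the level-1 RLT equations [2] in homogeneous form, using a symmetric matrix $X$ indexed by $0$ and the allowed assignments. Every column of $X$ must satisfy the homogenized assignment equations, and $X_{ee}=X_{0e}$ for all $e$. Since each facility and site has three allowed assignments, these conditions also force $X_{eg}=0$ whenever distinct $e$ and $g$ share a facility or a site.

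The homogenized assignment equations have rank 11 in 19 variables. Their 8-dimensional solution space is spanned by the vectors $(1,x)$ with $x$ feasible, because every allowed assignment is used. Symmetric matrices with columns in this space form a space of dimension 36. The 18 diagonal equations leave dimension at least 18.

The 17 matrices $(1,x)(1,x)^T$ therefore do not span all solutions. Choose a linear functional that vanishes on these matrices and is negative on some solution $X'$. It defines a quadratic objective that is zero on $\mathcal F$, and hence linearizable. By subtracting a combination of the 17 matrices, we may assume that row $0$ of $X'$ is zero.

Let $\bar X$ be the average of the 17 matrices. For every $t>0$, the matrix $\bar X+tX'$ is feasible for the weakened relaxation of [21], which drops nonnegativity of the product variables. That relaxation is unbounded. For small $t>0$, the matrix is also nonnegative, since $\bar X$ is positive in every entry not forced to be zero. Thus even the full level-1 bound is negative, although every feasible solution has value zero.

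## References

[1] Agrawal M., Saha C., Saxena N.: Quasi-polynomial hitting-set for set-depth-Δ formulas. Proceedings of STOC (2013)

[2] Adams W., Johnson T.: Improved linear programming-based lower bounds for the quadratic assignment problem. DIMACS Series in Discrete Mathematics and Theoretical Computer Science 16, 43-75 (1994)

[3] Çela E., Klinz B., Lendl S., Orlin J.B., Woeginger G.J., Wulf L.: Linearizable special cases of the quadratic shortest path problem. Graph-Theoretic Concepts in Computer Science, 245-256 (2021)

[4] Çela E., Klinz B., Lendl S., Woeginger G.J., Wulf L.: A linear time algorithm for linearizing quadratic and higher-order shortest path problems. arXiv:2303.00569 (2023)

[5] Chatterjee A., Ghosh S., Gurjar R., Raj R.: Characterizing and testing principal minor equivalence of matrices. arXiv:2410.01961 (2024)

[6] Ćustić A., Punnen A.P.: A characterization of linearizable instances of the quadratic minimum spanning tree problem. Journal of Combinatorial Optimization 35(2), 436-453 (2018)

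[7] de Meijer F., Sotirov R.: The quadratic cycle cover problem: special cases and efficient bounds. Journal of Combinatorial Optimization 39(4), 1096-1128 (2020)

[8] Dress A., Wenzel W.: Valuated matroids. Advances in Mathematics 93, 214-250 (1992)

[9] Edmonds J.: Systems of distinct representatives and linear algebra. Journal of Research of the National Bureau of Standards 71B, 241-245 (1967)

[10] Forbes M.A., Saptharishi R., Shpilka A.: Pseudorandomness for multilinear read-once algebraic branching programs, in any order. arXiv:1309.5668 (2013)

[11] Hu H., Sotirov R.: The linearization problem of a binary quadratic problem and its applications. Annals of Operations Research 307, 229-249 (2021)

[12] Jansen M., Qiao Y., Sarma J.: Deterministic identity testing of read-once algebraic branching programs. arXiv:0912.2565 (2009)

[13] Jünger M., Kaibel V.: The QAP-polytope and the star transformation. Discrete Applied Mathematics 111, 283-306 (2001)

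[14] Kabadi S.N., Punnen A.P.: An $O(n^4)$ algorithm for the QAP linearization problem. Mathematics of Operations Research 36(4), 754-761 (2011)

[15] Lovász L.: On determinants, matchings, and random algorithms. Fundamentals of Computation Theory, 565-574 (1979)

[16] Harvey N.J.A., Karger D.R., Murota K.: Deterministic network coding by matrix completion. Proceedings of SODA (2005)

[17] Ruzsa I.Z.: Sum of sets in several dimensions. Combinatorica 14, 485-490 (1994)

[18] Schrijver A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)

[19] Shpilka A., Volkovich I.: Read-once polynomial identity testing. Computational Complexity 24, 477-532 (2015)

[20] Waddell L.: A polyhedral characterization of linearizable quadratic combinatorial optimization problems. Discrete Applied Mathematics 376, 281-293 (2025)

[21] Waddell L., Adams W.: Characterizing linearizable QAPs by the level-1 reformulation-linearization technique. Discrete Optimization 51, 100812 (2024)
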